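# STACKED KRONECKER COMPRESSED SENSING: THE TRADE-OFF BETWEEN PRODUCTS AND MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Kronecker product of $I$ matrices needs $(2s)^I$ measurements to identify all $s$-sparse vectors, whereas an unstructured matrix needs $2s$. We ask how many are needed when $R$ Kronecker products of different shapes are stacked. For fixed $R$, the answer is $\Theta(s^{\gamma})$ for exact recovery and $\Theta(s^{\gamma}\log^I N)$ for stable recovery, where $N$ is the length of each mode. The exponent $\gamma$ solves a simplex covering problem and equals $1+1/R$ for two factors. A multi-stage algorithm that solves only factor-sized problems attains both bounds. For growing $R$, we determine the trade-off up to constants in the logarithm of the sparsity, and find that it is symmetric in $R$ and the oversampling ratio. In particular, $O(s)$ measurements suffice for identification if and only if $R\ge s^{\Omega(1)}$. In that regime we also obtain the leading constant.

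## 1 INTRODUCTION

Kronecker compressed sensing (KCS) measures a multidimensional signal one mode at a time. We consider a system that repeats such an acquisition $R$ times with different factor matrices,

$$y_r=\Phi_r x+n_r=\left(H_{r,I}\otimes\cdots\otimes H_{r,1}\right)x+n_r,\qquad r\in[R].\tag{1}$$

Here $I\ge2$, the vector $x\in\mathbb R^{N^I}$ is unknown, $n_r$ is noise, and $H_{r,i}\in\mathbb R^{M_{r,i}\times N}$. We call $\Phi_r$ a *layer* of *shape* $M_r=(M_{r,1},\dots,M_{r,I})$. The vertical concatenation $\Phi$ of the layers is a *stack*. It takes $m=\sum_r m_r$ measurements, where $m_r=\prod_iM_{r,i}$. In channel estimation, for example, a layer is one grid of antennas and subcarriers.

Our starting point is the hierarchical view of Anonymous (under review), which treats $R=1$. There, each factor is responsible for the sparsity at one level of a block hierarchy, and the $s$-sparse vectors are contained in a union of hierarchical models. A single product must accommodate every model in this union, so every factor must be sized for sparsity $s$. This suggests giving different models their own products. *How many measurements does each additional Kronecker product save?*

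Let $m^\star(s,R)$ be the least $m$ for which some stack of at most $R$ layers is injective on $s$-sparse vectors. Our contributions are the following.

- *Hierarchical Splitting*: We split an arbitrary support into hierarchical pieces, one per layer. Vectors with product supports give the matching obstructions.
- *Few Layers*: For fixed $R$, we prove $m^\star=\Theta(s^{\gamma(I,R)})$. For $N\ge s^2$, stability costs a further factor $\Theta(\log^I N)$. Reaching the exponent $g>1$ takes $(g/(g-1))^{I-1}$ layers, up to a factor $O(I\log I)$.
- *Many Layers*: With $T=m/s$, the largest identifiable sparsity obeys
$$\log s\asymp \min(R,T)^{1/(I-1)}\,\log\frac{2\max(R,T)}{\min(R,T)}$$
once $R$ and $T$ exceed a constant. For $R=s^\rho$ we find the limit of $m^\star/(2s)$. When $I=2$ and $1/\rho$ is not an integer, it is $\lceil1/\rho\rceil$.

**Related works:** Jokar & Mehrmann (2009) and Duarte & Baraniuk (2012) show that the spark and the restricted isometry constant of one Kronecker product are limited by its worst factor. Mode-by-mode recovery appears in Friedland et al. (2014), and hierarchical sparsity under Kronecker measurements in Roth et al. (2020). Dasarathy et al. (2015) use a product of sparse random bipartite graphs to avoid the quadratic cost, but require every row and column of the signal to be sparse. Choi et al. (2021) sample on unions of random grids to obtain fast algorithms for orthonormal product bases.

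The closest constructions come from coding and interpolation. Generalized tensor product codes (Imai & Fujiya, 1981) have stacks of tensor products as parity-check matrices and are decoded level by level. Our algorithm is a recursive, real-valued form of that idea. For Vandermonde factors, a hyperbolic cross of $\Theta(s\log^{I-1}s)$ measurements identifies all $s$-sparse vectors (Saints & Heegard, 1993; Sauer, 2018). Sauer also proves that the cross is minimal among monomial, degree-reducing universal interpolation sets.

Our noiseless upper bounds for few layers can also be obtained by covering this cross with boxes, and we do not claim that construction as new. To our knowledge, the lower bounds for arbitrary factors, the estimates of $\gamma$, the tight stable bound, and the many-layer results are new. They show that the size of the cross is optimal for about $\log^{I-1}s$ layers, and quantify how far additional layers improve on it.

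**Notation and tensor preliminaries:** We assume $s\ge2$ and $N\ge2s$. Logarithms are natural unless indicated. For a vector $p$, we write $|p|=\sum_ip_i$ and let $p'$ denote $p$ without its last coordinate. Vector inequalities are coordinatewise. Put

$$\Delta=\{p\in[0,\infty)^I:|p|=1\},\qquad P_I(s)=\Big\{t\in[1,\infty)^I:\prod_it_i=s\Big\}.$$

The $\ell_1$ distance from $x$ to the $s$-sparse vectors is $\sigma_s(x)$. On matrices, $\|\cdot\|_1$ is the entrywise norm and $\|\cdot\|_{1\to1}$ is the operator norm. The vectors $y$ and $n$ concatenate the $y_r$ and the $n_r$.

The last-mode unfolding $X\in\mathbb R^{N\times N^{I-1}}$ has the *slices* $x_a$, $a\in[N]$, as its rows. With $\Phi_r'=H_{r,I-1}\otimes\cdots\otimes H_{r,1}$, Equation 1 unfolds to

$$Y_r=H_{r,I}U_r+N_r,\qquad U_r=X\Phi_r'^{\top}.\tag{2}$$

## 2 HIERARCHICAL SPLITTING OF SPARSE SUPPORTS

**Hierarchical sets:** The slices of $S\subseteq[N]^I$ are $S_a=\{j\in[N]^{I-1}:(j,a)\in S\}$. A shape is a vector of positive integers.

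**Definition 1.** *A set $S$ is $k$-hierarchical if it has at most $k_I$ nonempty slices and each of them is $k'$-hierarchical. Both subsets of the one-point set $[N]^0$ count as hierarchical. A list of shapes $k_1,\dots,k_R$ splits $S$ if $S$ is a disjoint union of possibly empty sets $S^1,\dots,S^R$, where $S^r$ is $k_r$-hierarchical.*

For example, let $I=2$ and let $|S|=s$ be a square. At most $\sqrt s$ slices contain more than $\sqrt s$ points. Hence the two shapes $(s,\sqrt s)$ and $(\sqrt s,s)$ split $S$. The next lemma extends this observation and lets many small shapes share the work of a large one.

**Lemma 1.** *Let a list contain $\nu_f$ copies of the shape $k_f$, for $f\in[F]$. Suppose that for every $t\in P_I(s)$ there is an $f$ with $\prod_i\lceil t_i/k_{f,i}\rceil\le\nu_f$. Then the list splits every set of at most $s$ points.*

With one copy of each shape, the hypothesis is the *covering condition*

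$$\text{for every }t\in P_I(s)\text{ there is an }r\text{ with }t\le k_r.\tag{3}$$

**From supports to measurements:** A stack is injective on $s$-sparse vectors exactly when every $2s$ of its columns are independent.

**Lemma 2.** *(i) If a stack is injective on $s$-sparse vectors, then all positive integers $t_1,\dots,t_I$ with $\prod_it_i\le2s$ satisfy*

$$\sum_r\prod_i\min(M_{r,i},t_i)\ge\prod_it_i.\tag{4}$$

*(ii) If $M_1,\dots,M_R$ split every set of $2s$ points, then a stack whose factors have independent standard Gaussian entries is almost surely injective on $s$-sparse vectors.*

Part (i) tests only Kronecker-supported vectors, whose supports are Cartesian products. Part (ii) uses only hierarchical pieces. Section 4 shows that the resulting bounds on $m^\star$ match.

## 3 PEELING MULTI-STAGE RECOVERY ALGORITHM

Suppose each factor $H_{r,i}$ comes with a decoder $D_{r,i}:\mathbb R^{M_{r,i}}\to\mathbb R^N$ designed for sparsity $k_{r,i}$. We process the layers in decreasing order of $k_{r,I}$.

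The first layer recovers $U_1$ in Equation 2. This is a short sketch of every slice, and it determines the sparsest slices. Once their estimates are subtracted, fewer slices remain, so the next layer needs less resolution in mode $I$. The algorithm never has to know which slices are already correct.

**Algorithm 1** Peeling Multi-Stage Recovery (PMSR)

> **Input:** Order $I$; data $y_r$, factors, and decoders for a list of layers.
> 1. Number the layers so that $k_{1,I}\ge\dots\ge k_{R,I}$.
> 2. If $I=1$, return $D_{1,1}(y_1)$. Otherwise set $\hat X=0$.
> 3. For $r=1,\dots,R$:
>    - Set $V=\hat X\Phi_r'^{\top}$.
>    - Set $\hat U_r=V+D_{r,I}(Y_r-H_{r,I}V)$, decoding column by column.
>    - For each $a\in[N]$, run PMSR of order $I-1$ on the layers $\Phi_1',\dots,\Phi_r'$, with the $a$th rows of $\hat U_1,\dots,\hat U_r$ as data. Overwrite row $a$ of $\hat X$ with the output.
>
> **Output:** The vector $\hat x$ with unfolding $\hat X$.

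**Theorem 1.** *Suppose that $k_1,\dots,k_R$ satisfy Equation 3.*

*(i) If $D_{r,i}(H_{r,i}u)=u$ for all $r,i$ and all $k_{r,i}$-sparse $u$, then PMSR recovers every $s$-sparse $x$ from noiseless data.*

*(ii) Suppose that $\|H_{r,i}\|_{1\to1}\le1$ and, for some $K_0\ge1$ and all $r,i,u,e$,*
$$\|D_{r,i}(H_{r,i}u+e)-u\|_1\le K_0\big(\sigma_{k_{r,i}}(u)+\|e\|_1\big).$$
*Then $\|\hat x-x\|_1\le K(\sigma_s(x)+\|n\|_1)$ for all $x$ and $n$, where $K$ depends only on $I$, $R$, and $K_0$.*

Part (i) applies to Vandermonde factors with $2k_{r,i}$ rows, decoded by Prony's method. The factors of different layers need not be related.

**Complexity:** Assume $M_{r,i}\le N$. The number $q_I$ of factor decodings satisfies $q_1=1$ and $q_I\le RN^{I-1}+RNq_{I-1}$, so $q_I\le I(RN)^{I-1}$. Each decoding has $N$ unknowns. The remaining operations are mode products.

## 4 MEASUREMENT BOUNDS FOR STACKED KRONECKER PRODUCTS

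**A fixed number of layers:** Taking logarithms in Equation 3 leads to the following quantity.

**Definition 2.** *The exponent $\gamma(I,R)$ is the minimum of $\max_r|\alpha_r|$ over all $\alpha_1,\dots,\alpha_R\in[0,\infty)^I$ that dominate $\Delta$, meaning that each $p\in\Delta$ satisfies $p\le\alpha_r$ for some $r$.*

We may restrict to $\alpha_r\in[0,1]^I$, so the minimum exists by compactness. Geometrically, $\gamma-1$ is the smallest ratio at which $R$ inverted copies of a simplex cover it.

**Theorem 2.** *For every $R\ge1$,*
$$(2R)^{-I}s^{\gamma(I,R)}\le m^\star(s,R)\le4^IR\,s^{\gamma(I,R)}.$$
*PMSR achieves the upper bound.*

**Proposition 1.** *The exponent has the following properties.*

*(i) $\displaystyle 1-\frac1{\gamma(I,R)}\ge\prod_{j=1}^R\Big(1+\frac1{(I-1)j}\Big)^{-1}$.*

*(ii) If $h\ge1$ is an integer and $R\ge\binom{h+I-2}{I-1}$, then $\gamma(I,R)\le1+(I-1)/h$.*

*(iii) $\gamma(I,1)=I$, $\ \gamma(2,R)=1+1/R$, and $\gamma(I,2)=I-\lfloor I^2/4\rfloor/I$.*

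*(iv) For $g>1$, the least $R$ with $\gamma(I,R)\le g$ satisfies, with an absolute constant $C$,*
$$\frac1e\Big(\frac g{g-1}\Big)^{I-1}\le R\le CI\log I\,\Big(\frac g{g-1}\Big)^{I-1}.$$

Thus, with many factors, a second layer removes about a quarter of the exponent. Reducing $s^I$ to $s^2$ takes $2^{I-1}$ layers, up to a factor $O(I\log I)$.

**Stable recovery:** The same exponent governs compressible signals and noisy data.

**Theorem 3.** *(i) There is a stack of $R$ layers with $\|H_{r,i}\|_{1\to1}\le1$ and*
$$m\le C_IR^{2I+1}s^{\gamma(I,R)}\log^IN$$
*such that, for all $x$ and $n$, every minimizer $\hat x$ of $\|z\|_1+2^{I+1}\|\Phi z-y\|_1$ satisfies*
$$\|\hat x-x\|_1\le4\sigma_s(x)+2^{I+3}\|n\|_1.$$
*Theorem 1(ii) also applies to this stack, with $K_0=16$.*

*(ii) Let $s>4^I$, $N\ge s^2$, and $K\ge1$. If a stack of $R$ layers admits any map $D$ with $\|D(\Phi x)-x\|_1\le K\sigma_s(x)$ for all $x$, then*
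$$m\ge c_{I,R,K}\,s^{\gamma(I,R)}\log^IN.$$

For two factors, the optimal count therefore falls from $s^2\log^2N$ to $s^{3/2}\log^2N$ with two layers, and to $s^{4/3}\log^2N$ with three. Taking $h=\lceil\log s\rceil$ in Proposition 1(ii) gives stable recovery from $s\,\mathrm{polylog}\,N$ measurements in $O(\log^{I-1}s)$ layers.

**A growing number of layers:** For $R,T\ge1$, define

$$\Psi(R,T)=\min(R,T)^{1/(I-1)}\,\log\frac{2\max(R,T)}{\min(R,T)}.$$

**Theorem 4.** *There are constants $c_I,C_I>0$ with the following properties.*

*(i) If $m^\star(s,R)\le Ts$, then $\log s\le C_I\Psi(R,T)$.*

*(ii) If $\min(R,T)\ge C_I$ and $\log s\le c_I\Psi(R,T)$, then $m^\star(s,R)\le Ts$. When $R\le T$, PMSR achieves this.*

At $R\asymp\log^{I-1}s$, the theorem gives $m^\star\asymp s\log^{I-1}s$, the size of the hyperbolic cross. With more layers it gives, for large $s$,

$$m^\star(s,R)\asymp_I s\Big(\frac{\log s}{\log R}\Big)^{I-1},\qquad \log^Is\le R\le s.$$

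**The leading constant:** When $R=s^\rho$, a second covering problem appears. It is fractional, and it uses upright copies of the simplex.

**Definition 3.** *For $0<\rho<1$, consider finite families of weights $w_f>0$ and vectors $\beta_f\ge0$ with $|\beta_f|=1-\rho$, such that*
$$\sum_{f:\,\beta_f\le p}w_f\ge1\quad\text{for all }p\in\Delta.$$
*The infimum of $\sum_fw_f$ over these families is $\tau(I,\rho)$.*

The function $\tau(I,\cdot)$ is finite and nonincreasing, so it is continuous outside a countable set.

**Theorem 5.** *At every continuity point $\rho$ of $\tau(I,\cdot)$,*
$$\lim_{s\to\infty}\frac{m^\star(s,\lfloor s^\rho\rfloor)}{2s}=\tau(I,\rho).$$

For $I=2$, Definition 3 covers $[0,1]$ by intervals of length $\rho$. Here $j=\lceil1/\rho\rceil$ intervals suffice, and no interval contains two of the $j$ points spaced $1/(j-1)$ apart. Hence $\tau(2,\rho)=\lceil1/\rho\rceil$. The optimal count is asymptotically $4s$ throughout $1/2<\rho<1$, then $6s$ throughout $1/3<\rho<1/2$, and so on.

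For general $I$, we have $\tau(I,\rho)=I$ when $1-1/I\le\rho<1$. Indeed, the $I$ vectors $(1-\rho)\mathbf e_i$ give a cover, and no nonzero $\beta_f$ lies below two vertices of $\Delta$.

## 5 NUMERICAL EVALUATIONS

Table 1 evaluates the design of Proposition 1(ii) with Vandermonde factors for $s=4096$. Its oversampling is exactly $m/(2s)=2^{I-1}Rs^{(I-1)/h}$, and Theorem 1(i) guarantees recovery in exact arithmetic. By Equation 4, the first column is optimal for a single Kronecker product.

Table 1: Number of layers and measurements relative to $2s$.

| $h$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| $I=2$: layers | 1 | 2 | 3 | 4 | 6 |
| $I=2$: $m/(2s)$ | 8,192 | 256 | 96 | 64 | 48 |
| $I=3$: layers | 1 | 3 | 6 | 10 | 21 |
| $I=3$: $m/(2s)$ | 67,108,864 | 49,152 | 6,144 | 2,560 | 1,344 |

## 6 CONCLUSION

We determined how the cost of uniform sparse recovery falls from order $s^I$ to order $s$ as Kronecker products are stacked. Hierarchical splitting gives the designs, and product supports show that they are optimal. The constants in Theorems 2–4 depend on $I$. Our designs for $R>m/s$ establish identifiability only, and finding efficient, stable decoders for them remains open.

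## 7 REPRODUCIBILITY STATEMENT

All proofs are in Appendices A–H, which also state the external results used. Table 1 is computed from the displayed formula, and no simulations were run.

## REFERENCES

Anonymous. Hierarchical multi-stage recovery framework for Kronecker compressed sensing. Under review.

R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *Allerton Conference*, 2008.

B. Choi, M. Iwen, and F. Krahmer. Sparse harmonic transforms: A new class of sublinear-time algorithms for learning functions of many variables. *Foundations of Computational Mathematics*, 2021.

G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Transactions on Information Theory*, 2015.

M. F. Duarte and R. G. Baraniuk. Kronecker compressive sensing. *IEEE Transactions on Image Processing*, 2012.

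S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

S. Friedland, Q. Li, and D. Schonfeld. Compressive sensing of sparse tensors. *IEEE Transactions on Image Processing*, 2014.

H. Imai and H. Fujiya. Generalized tensor product codes. *IEEE Transactions on Information Theory*, 1981.

S. Jokar and V. Mehrmann. Sparse solutions to underdetermined Kronecker product systems. *Linear Algebra and its Applications*, 2009.

R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 1959.

J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics*, 2000.

C. A. Rogers and C. Zong. Covering convex bodies by translates of convex bodies. *Mathematika*, 1997.

I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert. Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements. *IEEE Transactions on Signal Processing*, 2020.

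K. Saints and C. Heegard. On hyperbolic cascaded Reed–Solomon codes. In *AAECC*, 1993.

T. Sauer. Prony's method in several variables: Symbolic solutions by universal interpolation. *Journal of Symbolic Computation*, 2018.

## A PROOF OF LEMMA 1

The hypothesis for $s$ implies the hypothesis for smaller sizes, by enlarging one coordinate of $t$. So assume $|S|=s\ge1$. We allow zero multiplicities and use induction on $I$. For $I=0$, the hypothesis says that the list is nonempty, which suffices.

For each nonempty slice put $t_a=s/|S_a|$, so that $\sum_a1/t_a=1$. Define

$$\nu_{f,a}=\left\lfloor\frac{\nu_f}{\lceil t_a/k_{f,I}\rceil}\right\rfloor.$$

Then $\nu_{f,a}\le\nu_f$ and $\sum_a\nu_{f,a}\le\nu_fk_{f,I}$. Arrange the copies of $k_f$ in a cycle, and hand each slice in turn the next $\nu_{f,a}$ copies. This is the wrap-around rule of McNaughton (1959). Each slice receives distinct copies, and each copy serves at most $k_{f,I}$ slices.

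Fix $a$ and $t'\in P_{I-1}(|S_a|)$. Since $(t',t_a)\in P_I(s)$, some $f$ satisfies

$$\prod_{i<I}\lceil t_i/k_{f,i}\rceil\le\nu_f/\lceil t_a/k_{f,I}\rceil.$$

The left side is an integer, so it is at most $\nu_{f,a}$. By induction, the truncated shapes handed to slice $a$ split $S_a$. For each copy, collect its pieces over the at most $k_{f,I}$ slices it serves. The result is $k_f$-hierarchical. ∎

## B PROOF OF LEMMA 2

(i) Restrict $\Phi$ to the columns indexed by $[t_1]\times\dots\times[t_I]$. These columns are independent. The restriction of layer $r$ is a Kronecker product of rank at most $\prod_i\min(M_{r,i},t_i)$. Subadditivity of rank gives Equation 4.

(ii) We show by induction on $I$ that if the shapes split $S$, then the columns indexed by $S$ are almost surely independent. For $I=0$, each layer is the scalar $1$, and the claim is immediate.

Let $J_a$ be the set of layers whose piece $S^r$ meets slice $a$. The shapes $M_r'$, $r\in J_a$, split $S_a$. By induction, we can fix the first $I-1$ factors of all layers so that, simultaneously for every $a$, the stack $(\Phi_r')_{r\in J_a}$ is injective on vectors supported in $S_a$.

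Each $r$ belongs to at most $M_{r,I}$ of the sets $J_a$. Choose $H_{r,I}$ to contain the coordinate row $\mathbf e_a^\top$ for each of them. If $z$ is supported in $S$ and $\Phi z=0$, then $\Phi_r'z_a=0$ for all $r\in J_a$. Hence $z=0$.

Some $|S|\times|S|$ minor of these columns is therefore a nonzero polynomial in the factor entries, and it is almost surely nonzero. There are finitely many sets $S$, so (ii) follows. ∎

## C PROOF OF THEOREM 1

We use induction on $I$, for all sparsity levels $s\ge1$ and all lists of at most $R$ layers. For $I=1$, Equation 3 gives $k_{1,1}\ge s$. Both claims follow, with constant $K_1=K_0$.

For $I\ge2$, let $S$ index $s$ entries of $x$ of largest magnitude. Define

$$A_r=\{a:|S_a|\ge s/k_{r,I}\}\quad(r\le R),\qquad A_{R+1}=\emptyset.$$

Then $|A_r|\le k_{r,I}$. Equation 3 at $t=(1,\dots,1,s)$ gives $k_{1,I}\ge s$, so $A_1$ contains every $a$ with $S_a\ne\emptyset$.

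*Claim.* If $r\ge1$ and $a\notin A_{r+1}$, then $k_1',\dots,k_r'$ satisfy Equation 3 for sparsity $\max(1,|S_a|)$.

For an empty slice this holds because shapes have entries at least $1$. Otherwise, take $t'\in P_{I-1}(|S_a|)$. Some $k_l$ dominates $(t',s/|S_a|)$. If $r<R$, then $k_{l,I}\ge s/|S_a|>k_{r+1,I}$. In all cases $l\le r$, which proves the claim.

Let $\hat x^{(r)}$ be the estimate after $r$ layers, and put

$$E_r=\|\hat U_r-U_r\|_1,\qquad G_r=\sum_{a\notin A_{r+1}}\|\hat x_a^{(r)}-x_a\|_1.$$

In step $r$, the factor decoder receives $H_{r,I}(U_r-V)+N_r$. Row $a$ of $U_r-V$ is the transpose of $\Phi_r'(x_a-\hat x_a^{(r-1)})$.

(i) We have $G_0=0$. If $G_{r-1}=0$, then every column of $U_r-V$ is supported in $A_r$, so $E_r=0$. If $E_1=\dots=E_r=0$, then the claim and the induction hypothesis give $G_r=0$. Thus $\|\hat x-x\|_1=G_R=0$.

(ii) Put $\eta=\sigma_s(x)+\|n\|_1$ and $B_r=\eta+E_1+\dots+E_r$. Applying the induction hypothesis to each slice outside $A_{r+1}$ and summing gives $G_r\le K_{I-1}B_r$. This also holds for $r=0$, since $G_0\le\sigma_s(x)$.

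Next, apply the guarantee for $D_{r,I}$ to each column. Since $|A_r|\le k_{r,I}$ and $\|\Phi_r'\|_{1\to1}\le1$,

$$E_r\le K_0(G_{r-1}+\|n_r\|_1)\le2K_0K_{I-1}B_{r-1}.$$

Consequently $G_R\le K_I\eta$, where $K_I=K_{I-1}(1+2K_0K_{I-1})^R$. ∎

## D PROOF OF THEOREM 2

For the upper bound, take optimal vectors $\alpha_r\in[0,1]^I$ and set

$$k_{r,i}=\lceil s^{\alpha_{r,i}}\rceil\le2s^{\alpha_{r,i}}.\tag{5}$$

These shapes satisfy Equation 3. Apply Theorem 1(i) to Vandermonde factors with $2k_{r,i}$ rows.

For the lower bound, fix $p\in\Delta$ and use Equation 4 with $t_i=\lfloor s^{p_i}\rfloor\ge s^{p_i}/2$. Some layer satisfies $\prod_i\min(1,M_{r,i}/t_i)\ge1/R$. For that layer, $2RM_{r,i}\ge s^{p_i}$ for every $i$. Hence the vectors with entries $\log_s(2RM_{r,i})$ dominate $\Delta$. One of them has sum at least $\gamma(I,R)$, that is, $(2R)^Im_r\ge s^{\gamma(I,R)}$. ∎

## E PROOF OF PROPOSITION 1

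(i) A vector of sum at most $1$ dominates at most one point of $\Delta$, so $\gamma(I,R)>1$. Put $v_0=1$ and $v_R=\gamma(I,R)/(\gamma(I,R)-1)$. Fix optimal vectors $\alpha_1,\dots,\alpha_R$ and write $\gamma=\gamma(I,R)$. Let $\theta_{i,j}$ be the $j$th smallest of $\alpha_{1,i},\dots,\alpha_{R,i}$. We claim that

$$\gamma-\theta_{i,j}\le(\gamma-1)v_{R-j}.\tag{6}$$

Write $\theta=\theta_{i,j}$. If $\theta\ge1$, the claim follows from $v_{R-j}\ge1$.

Suppose $\theta<1$. At most $R-j$ of the vectors have $\alpha_{r,i}>\theta$. They dominate every $p\in\Delta$ with $p_i>\theta$, and by closure every $p\in\Delta$ with $p_i\ge\theta$. In particular, $j<R$. The corresponding vectors $(\alpha_r-\theta\mathbf e_i)/(1-\theta)$ then dominate $\Delta$. So $\gamma(I,R-j)\le(\gamma-\theta)/(1-\theta)$, which rearranges to Equation 6.

Sum Equation 6 over $i\in[I]$ and $j\in[R]$, and use $\sum_{i,j}\theta_{i,j}\le R\gamma$. With $\lambda=1/(I-1)$, this gives

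$$v_R\le\frac{1+\lambda}R\sum_{l=0}^{R-1}v_l.$$

The sequence $\prod_{j=1}^R(1+\lambda/j)$ satisfies this recursion with equality. By induction it bounds $v_R$ from above, which is (i).

(ii) Use the vectors $(\mu+\mathbf 1)/h$, where $\mu\in\mathbb Z_{\ge0}^I$ and $|\mu|=h-1$. There are $\binom{h+I-2}{I-1}$ of them, each with sum $1+(I-1)/h$. Given $p\in\Delta$, the integers $\max(\lceil hp_i\rceil-1,0)$ have sum less than $h$. Increasing them until their sum is $h-1$ yields a $\mu$ with $p\le(\mu+\mathbf 1)/h$.

(iii) The first two values follow from (i) and (ii). For $R=2$, take $\alpha_1,\alpha_2\in[0,1]^I$, and let $A_r=\{i:\alpha_{r,i}<1\}$. The vertices of $\Delta$ are dominated exactly when $A_1\cap A_2=\emptyset$. If either set is empty, the objective equals $I$.

Otherwise, let $b_r=\min_i\alpha_{r,i}$. A point $p$ is undominated exactly when $p_i>\alpha_{1,i}$ and $p_j>\alpha_{2,j}$ for some $i\in A_1$ and $j\in A_2$. Such a point exists exactly when $b_1+b_2<1$. It is therefore optimal to take $b_1+b_2=1$ and $\alpha_{r,i}=b_r$ on $A_r$. The objective is then

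$$I-\min\{|A_1|(1-b_1),\,|A_2|b_1\}.$$

Its minimum over $b_1$ is $I-|A_1||A_2|/(|A_1|+|A_2|)$. A balanced partition of $[I]$ minimizes this expression.

(iv) By (i), $v_R\le\exp(\lambda\sum_{j\le R}1/j)\le(eR)^\lambda$. If $\gamma(I,R)\le g$, then $g/(g-1)\le v_R$, which gives the lower bound.

For the upper bound we use Rogers & Zong (1997): a convex body $A\subset\mathbb R^d$ can be covered by at most $O(d\log(d+1))\operatorname{vol}(A-B)/\operatorname{vol}(B)$ translates of a convex body $B$. For $|\alpha|=g$, the points $p\le\alpha$ of the hyperplane $|p|=1$ form the set $\alpha-(g-1)\Delta$. Take $d=I-1$, $A=\Delta$, and $B=-(g-1)\Delta$, so that $A-B=g\Delta$. A translate that meets $\Delta$ has $\alpha\ge0$, as Definition 2 requires. ∎

## F PROOF OF THEOREM 3

We use two standard results.

**Fact 1** (lossless expanders; Berinde et al., 2008; Foucart & Rauhut, 2013, Chapter 13). *For $0<\epsilon\le1/4$ and $1\le k\le N$, there is a matrix $H$ with $N$ columns, $O(\epsilon^{-2}k\log N)$ rows, and $\|H\|_{1\to1}\le1$, such that*
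$$\|u_A\|_1\le\epsilon\|u\|_1+2\|Hu\|_1\quad\text{for all }u\text{ and all }|A|\le k.$$

**Fact 2** (the lower bound for $\ell_1$ instance optimality, in null space form; Foucart & Rauhut, 2013, Chapter 11). *For each $\epsilon>0$ there is a $c_\epsilon>0$ with the following property. If $1\le t\le\sqrt N$ is an integer, then every matrix with $N$ columns and fewer than $c_\epsilon t\log N$ rows has a null vector $u\ne0$ with $\sigma_{2t}(u)\le\epsilon\|u\|_1$.*

**Upper bound.** Take the shapes in Equation 5. Choose $H_{r,i}$ by Fact 1, with $k=k_{r,i}$ and $\epsilon=1/(2^{I+2}R)$. This gives the stated number of measurements. We claim that every $k_r$-hierarchical set $S$ and every $z$ satisfy

$$\|z_S\|_1\le(2^I-1)\epsilon\|z\|_1+2^I\|\Phi_rz\|_1.\tag{7}$$

We use induction on the number of factors, with $\epsilon$ fixed. For one factor this is Fact 1. Let $A$ index the nonempty slices of $S$, and let $U=Z\Phi_r'^{\top}$, where $Z$ is the unfolding of $z$. The induction hypothesis, applied to each slice in $A$, gives

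$$\|z_S\|_1\le(2^{I-1}-1)\epsilon\|z\|_1+2^{I-1}\|U_A\|_1,$$

where $U_A$ consists of the rows in $A$. Fact 1, applied to each column of $U$, gives

$$\|U_A\|_1\le\epsilon\|U\|_1+2\|H_{r,I}U\|_1\le\epsilon\|z\|_1+2\|\Phi_rz\|_1.$$

This proves Equation 7. Now split an arbitrary set $S$ of at most $s$ points by Lemma 1, and sum Equation 7 over the pieces. With $\omega=2^I$,

$$\|z_S\|_1\le\tfrac14\|z\|_1+\omega\|\Phi z\|_1.\tag{8}$$

Let $z=\hat x-x$, and let $S$ index the $s$ largest entries of $x$. Compare the objective at $\hat x$ and at $x$, using

$$\|\hat x\|_1-\|x\|_1\ge\|z\|_1-2\|z_S\|_1-2\sigma_s(x),\qquad\|\Phi\hat x-y\|_1\ge\|\Phi z\|_1-\|n\|_1.$$

We obtain

$$\|z\|_1-2\|z_S\|_1+2\omega\|\Phi z\|_1\le2\sigma_s(x)+4\omega\|n\|_1.$$

By Equation 8, the left side is at least $\|z\|_1/2$. Thus $\|z\|_1\le4\sigma_s(x)+8\omega\|n\|_1$. The same argument for a single factor, with $\omega=2$, gives factor decoders with $K_0=16$.

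**Lower bound.** Taking $x=0$ shows that $D(0)=0$. Hence $\|z\|_1\le K\sigma_s(z)$ for all $z\in\ker\Phi$. Set $\epsilon=1/(2IK)$ and $w=s/4^I>1$. For $p\in\Delta$ put $t_i=\lceil w^{p_i}\rceil$, so that $\prod_i(2t_i)\le s$ and $t_i\le\sqrt N$.

Suppose that every layer $r$ has a mode $i(r)$ with $M_{r,i(r)}<c_\epsilon t_{i(r)}(\log N)/R$. For each $i$, concatenate the matrices $H_{r,i}$ with $i(r)=i$. Fact 2 gives a common null vector $u_i$ with $\|u_i\|_1=1$ and $\sigma_{2t_i}(u_i)\le\epsilon$. If no layer has $i(r)=i$, take $u_i=\mathbf e_1$.

Every layer annihilates $z=u_I\otimes\cdots\otimes u_1$. However, $\|z\|_1=1$ and

$$\sigma_s(z)\le1-(1-\epsilon)^I\le1/(2K),$$

which is a contradiction.

So each $p\in\Delta$ is dominated by one of the vectors with entries $\log_w\big(RM_{r,i}/(c_\epsilon\log N)\big)$. Discard those with a negative entry, since they dominate no point. By Definition 2, some layer has $m_r\ge w^{\gamma(I,R)}(c_\epsilon\log N/R)^I$. ∎

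## G PROOF OF THEOREM 4

Write $L=\min(R,T)$ and $W=\max(R,T)$.

**Necessity.** We sum Equation 4 over all dyadic boxes, in the spirit of the scale-by-scale bounds of Radhakrishnan & Ta-Shma (2000). Put

$$\ell=\lfloor\log_2(2s)\rfloor,\qquad\mu_{r,i}=\lceil\log_2M_{r,i}\rceil,\qquad d_r=|\mu_r|-\ell.$$

For each $\kappa\in\mathbb Z_{\ge0}^I$ with $|\kappa|=\ell$, Equation 4 with $t_i=2^{\kappa_i}$ gives

$$1\le\sum_r2^{-j_r(\kappa)},\qquad j_r(\kappa)=\sum_i(\kappa_i-\mu_{r,i})_+.\tag{9}$$

If $j_r(\kappa)=j$, then $\sum_i(\mu_{r,i}-\kappa_i)_+=j+d_r\ge0$. Hence $j=\max(0,-d_r)+h$ for an integer $h\ge0$. Each difference $\kappa_i-\mu_{r,i}$ lies in $[-j-d_r,\,j]$, which contains $2h+|d_r|+1$ integers. Since $I-1$ coordinates determine $\kappa$,

$$\sum_\kappa2^{-j_r(\kappa)}\le\min(1,2^{d_r})\sum_{h\ge0}2^{-h}(2h+|d_r|+1)^{I-1}\le C\,\psi(2^{d_r}),$$

where $C$ depends only on $I$, and

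$$\psi(v)=\min(1,v)\,(2I+|\log v|)^{I-1},\qquad\psi(0)=0.$$

The function $\psi$ is increasing and concave. Indeed, put $b=2I+|\log v|$. Its derivative is $b^{I-2}(b-I+1)$ for $v<1$ and $(I-1)b^{I-2}/v$ for $v>1$. Both expressions are positive and decreasing in $v$, and the derivative jumps down at $v=1$.

There are at least $\ell^{I-1}/(I-1)!$ vectors $\kappa$. Also, $\sum_r2^{d_r}\le2^Im/2^\ell\le2^IT$. Summing Equation 9 over $\kappa$ and using concavity gives

$$\frac{\ell^{I-1}}{(I-1)!}\le CR\,\psi(2^IT/R)\le2^ICR\,\psi(T/R)=2^ICL\big(2I+\log(W/L)\big)^{I-1}.$$

Taking $(I-1)$th roots proves (i).

**Sufficiency.** Put

$$B=2\cdot4^I,\qquad h=\big\lfloor(L/(2B))^{1/(I-1)}\big\rfloor,\qquad q=(2s)^{1/h}.$$

For large $C_I$ and small $c_I$, the hypotheses imply $h\ge I-1$ and $q^{I-1}\le2W/L$. Therefore

$$Bh^{I-1}\le L,\qquad Bh^{I-1}q^{I-1}\le W.\tag{10}$$

*Case $R\le T$.* Use one shape with entries $\lceil q^{\mu_i+1}\rceil$ for each $\mu\in\mathbb Z_{\ge0}^I$ with $|\mu|=h-1$. There are at most $h^{I-1}\le R$ shapes. By the proof of Proposition 1(ii), they satisfy Equation 3 for $2s$, and hence for $s$. With Vandermonde factors, each layer has at most $4^Iq^{h+I-1}=Bsq^{I-1}$ rows. Theorem 1(i) and Equation 10 complete this case.

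*Case $T<R$.* For each $\mu\in\mathbb Z_{\ge0}^I$ with $|\mu|=h-I+1$, use $\lfloor2^Iq^{I-1}\rfloor$ copies of the shape with entries $\lceil q^{\mu_i}\rceil$. By Equation 10, the number of layers is at most $h^{I-1}2^Iq^{I-1}\le R$, and

$$m\le h^{I-1}\cdot2^Iq^{I-1}\cdot2^Iq^{h-I+1}=Bh^{I-1}s\le Ts.$$

Write $t\in P_I(2s)$ as $t_i=q^{p_i}$, where $p\ge0$ and $|p|=h$. Since $\sum_i\lfloor p_i\rfloor\ge h-I+1$, one of our vectors satisfies $\mu\le p$. For this vector,

$$\prod_i\big\lceil t_i/\lceil q^{\mu_i}\rceil\big\rceil\le\prod_i2q^{p_i-\mu_i}=2^Iq^{I-1}.$$

The left side is an integer, so Lemma 1 applies. Lemma 2(ii) then gives injectivity. ∎

## H PROOF OF THEOREM 5

We first prove a splitting lemma that loses only a factor close to $1$. Fix $0<\eta<1$. For an integer $k\ge1$ and a real $t\ge1$, define

$$\phi(k,t)=\begin{cases}k/t,&k=1\text{ or }k\le\eta t,\\0,&\text{otherwise.}\end{cases}$$

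**Lemma 3.** *Let $S\ne\emptyset$, and let the list $k_1,\dots,k_R$ contain at most $F$ distinct shapes. If*
$$\sum_r\prod_i\phi(k_{r,i},t_i)\ge1+IF\eta\quad\text{for all }t\in P_I(|S|),$$
*then the list splits $S$.*

*Proof.* We use induction on $I\ge1$. For each nonempty slice, put $t_a=|S|/|S_a|$ and $\pi_{r,a}=\phi(k_{r,I},t_a)\in[0,1]$. Then $\sum_a\pi_{r,a}\le k_{r,I}$.

Group the indices $r$ by the truncated shape $g=k_r'$. There are at most $F$ groups. By integrality of bipartite flows, applied within each group, there are $\xi_{r,a}\in\{0,1\}$ with

$$\sum_a\xi_{r,a}\le k_{r,I},\qquad\sum_{r:\,k_r'=g}\xi_{r,a}\ge\lfloor Q_{g,a}\rfloor,\qquad\text{where }Q_{g,a}=\sum_{r:\,k_r'=g}\pi_{r,a}.$$

Hand shape $r$ to slice $a$ when $\xi_{r,a}=1$. As in Appendix A, it suffices to show that each slice is split by the truncated shapes it receives. For $t'\in P_{I-1}(|S_a|)$, the hypothesis at $(t',t_a)$ reads

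$$\sum_gQ_{g,a}\prod_{i<I}\phi(g_i,t_i)\ge1+IF\eta.\tag{11}$$

Suppose first that $|S_a|\le1/\eta$, which always holds when $I=1$. Only the all-ones group contributes to Equation 11, and its product is $1/|S_a|$. This group therefore has $\lfloor Q_{g,a}\rfloor\ge|S_a|$, and each point of the slice can be given its own shape.

Suppose instead that $|S_a|>1/\eta$. Then every product in Equation 11 is at most $\eta$: the all-ones product equals $1/|S_a|$, and every other product has a factor at most $\eta$. Rounding each $Q_{g,a}$ down costs at most $F\eta$ in total. The shapes received by the slice thus satisfy the hypothesis for order $I-1$. □

Now put $v=2s$ and fix a small $\delta>0$.

**Upper bound.** Take a family $(\beta_f,w_f)_{f\in[F]}$ that is admissible in Definition 3 for $\rho-2\delta$. Use $\nu_f$ copies of the shape $k_f$, where

$$k_{f,i}=\lfloor v^{(1-\delta)\beta_{f,i}}\rfloor,\qquad\nu_f=\left\lceil\frac{(1+\delta)w_fv}{\prod_ik_{f,i}}\right\rceil.$$

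Since $2^{-I}v^{1-\rho+\delta}\le\prod_ik_{f,i}\le v^{1-\delta}$, there are $O(v^{\rho-\delta})$ layers. This is at most $\lfloor s^\rho\rfloor$ for large $s$. Moreover,

$$m\le(1+\delta)v\sum_fw_f+Fv^{1-\delta}.$$

Let $\eta=\delta/(IF)$, and write $t\in P_I(v)$ as $t_i=v^{p_i}$ with $p\in\Delta$. Suppose $\beta_f\le p$. If $\beta_{f,i}=0$, then $k_{f,i}=1$. Otherwise $k_{f,i}/t_i\le v^{-\delta\beta_{f,i}}\le\eta$ for large $v$, uniformly in $p$. Hence

$$\sum_f\nu_f\prod_i\phi(k_{f,i},t_i)\ge(1+\delta)\sum_{f:\,\beta_f\le p}w_f\ge1+IF\eta.$$

Lemmas 3 and 2(ii) give injectivity. Taking the infimum over families, we obtain $\limsup m^\star/v\le(1+\delta)\tau(I,\rho-2\delta)$.

**Lower bound.** Take an optimal stack. By the upper bound, $m=O(v)$. Call a layer *large* if $m_r\ge v^{1-\rho-\delta}$. For each large layer, put

$$\beta_{r,i}=(\log_vM_{r,i}-\delta)_+,\qquad\text{so that}\quad|\beta_r|\ge1-\rho-(I+1)\delta.$$

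Fix $p\in\Delta$, and let $p_j$ be its largest coordinate. Set $t_i=\lfloor v^{p_i}\rfloor$ for $i\ne j$, and $t_j=\lfloor v/\prod_{i\ne j}t_i\rfloor$. Then

$$t_i\le2^Iv^{p_i}\ \text{ for all }i,\qquad v-v^{1-1/I}\le\prod_it_i\le v.$$

We bound the terms on the left of Equation 4 in three groups.

- The layers that are not large contribute at most $v^{1-\delta}$ in total, because $R\le v^\rho$.
- A large layer with $\beta_r\not\le p$ has $M_{r,i}>v^{p_i+\delta}$ for some $i$, so it contributes at most $2^Iv^{-\delta}m_r$. These layers contribute $O(v^{1-\delta})$ in total.
- Every remaining layer contributes at most $m_r$.

Therefore, uniformly in $p$,

$$\sum_{r\text{ large}:\ \beta_r\le p}m_r\ge(1-o(1))v.$$

Scale each $\beta_r$ down to have sum $1-\rho-(I+1)\delta$. The weights $m_r/((1-o(1))v)$ then form an admissible family in Definition 3, so $\liminf m^\star/v\ge\tau(I,\rho+(I+1)\delta)$.

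Letting $\delta\to0$ in both bounds proves the theorem at every continuity point. ∎
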